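# An Exact Complexity Metric for Nonconvex Generalized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which weight matrices give rank-one generalized matrix completion a benign landscape for every ground truth. The criterion is a reverse Cauchy–Schwarz inequality: $(a^TCa)(b^TCb)\le 9(a^TCb)^2$ for all nonnegative vectors $a,b$. It characterizes the absence of spurious local minima when the diagonal of $C$ is positive, and the absence of spurious valleys for arbitrary nonnegative weights. The best constant $\kappa^2$ in this inequality defines a complexity metric that is also an inverse distance to degenerate instances. In the asymmetric problem, $\kappa^2$ is the largest cross ratio of four weights, and the rank-one threshold is again $\kappa=3$. The asymmetric metric remains informative above the threshold. A search rank larger than $(\kappa+\sqrt\kappa)^2r^*$ removes all spurious second-order critical points for every rank-$r^*$ ground truth, whereas the sharp RIP bound can require order $\kappa^4r^*$. In rank one, the worst-case success probability of randomly initialized alternating minimization is $\exp(-\kappa^{1+o(1)})$, independently of the dimension.

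## 1 Introduction

Low-rank matrices are commonly recovered by factoring the unknown matrix and applying local search to the factors. A basic model is the rank-one *generalized matrix completion* problem

$$\min_{u\in\mathbb R^n}\ g(u):=\sum_{i,j\in[n]}C_{ij}(u_iu_j-z_iz_j)^2, \tag{1.1}$$

where $zz^T$ is the ground truth and $C\ne0$ is a symmetric matrix of nonnegative weights. We denote this instance by $\mathcal{MC}(C,z)$. A local minimum $u$ is *spurious* if $uu^T\ne zz^T$. Spurious second-order critical points (SSCPs) are defined in the same way.

The standard guarantees against spurious solutions assume the restricted isometry property (RIP), or incoherence with random sampling. These conditions are sufficient but not necessary. Zhang, Yalcin, Lavaei and Sojoudi [1] therefore asked for a *complexity metric* whose small values imply a benign landscape, whose large values imply spurious solutions, and which predicts the success of random initialization.

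They proposed the inverse distance to the degenerate instances, namely those without a unique solution. They proved a positive result near the minimum of this metric and a negative result for large values of a modified metric. Both thresholds come from compactness arguments, and they do not meet. This leaves the following question.

> *Is there a metric with a single threshold that is both necessary and sufficient, and does it still control local search beyond that threshold?*

We answer this question for guarantees that, like the RIP, hold uniformly over the ground truth.

1. We define a metric $\kappa(C)$ and prove that problem (1.1) is benign for every ground truth if and only if $\kappa(C)\le3$ (Theorem 2.1).
2. We classify the observation graphs with this property and disprove the conjecture in [1, Section 4.2].
3. For the asymmetric problem, we obtain an exact rank-one test involving only $2\times2$ submatrices. The test is necessary in every rank, and the same metric bounds the search rank that suffices in every rank (Theorem 5.1).
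4. We determine the worst-case success probability of rank-one alternating minimization in terms of the metric, up to a logarithmic factor in the exponent (Theorem 5.2).

### 1.1 Related works

Local minima in weighted low-rank approximation were observed in [2]. Li, Zhu and Tang [3] analyzed a $2\times2$ instance of (1.1) whose transition occurs at weight ratio $3$. Our main theorem shows that, after aggregating coordinates, their example is the only obstruction.

The sharp RIP threshold is $1/2$ in rank one [4] and $1/(1+\sqrt{r^*/r})$ for search rank $r$ and true rank $r^*$ [5, 6]. Further sufficient conditions appear in [7]. Sharpness in these results means that *some* operator beyond the threshold fails. We prove that *every* weight matrix beyond our threshold fails.

Yalcin et al. [8] constructed spurious minima from independent sets of looped vertices, which is a case of $\kappa=\infty$. The kernel structure property [9] expresses necessary and sufficient conditions for general sensing problems through conic optimization. Random sampling with a regularizer is treated in [10]. The benign behavior of (1.1) on the positive orthant is known [11], as is the convergence of rank-one alternating minimization from positive initial points [12]. Random initialization of that method is studied for Gaussian measurements in [13], and under incoherence and spectral assumptions on the weights in [14].

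Several tools come from elsewhere. The cross ratio is the quantity in Birkhoff's contraction theorem [15], and the reverse Cauchy–Schwarz inequality with constant one is the basic property of Lorentzian quadratic forms [16]. We adapt spurious valleys from [17]. Appendix B uses variable projection [18], a normalization in the spirit of operator scaling [19], and Gaussian test directions as in [20].

### 1.2 Notation

Products, quotients and powers of vectors are entrywise, and $f^\pm$ are the positive and negative parts of $f$. The all-ones matrix is $J$, the entrywise matrix product is $\circ$, and $\|Y\|_C^2:=\sum C_{ij}Y_{ij}^2$. The *graph* of $C$ has an edge $\{i,j\}$ when $C_{ij}>0$. A loop counts as an odd cycle.

We write $q(a,b):=a^TCb$ and $q(a):=q(a,a)$. Then $g(u)=q(u^2)-2q(uz)+q(z^2)$, and

$$\tfrac14\nabla g(u)=u\,C(u^2)-z\,C(uz),\qquad \tfrac14\nabla^2g(u)[v,v]=q(u^2,v^2)+2q(uv)-q(zv). \tag{1.2}$$

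### 1.3 Organization

Section 2 defines the metric and states the main theorem. Section 3 derives consequences, and Section 4 gives the proof. Section 5 treats the asymmetric problem, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 New complexity metric and basic properties

**Definition 2.1 (Complexity metric).** For $a,b\ge0$ with $q(a),q(b)>0$, let

$$k(a,b):=\frac{\sqrt{q(a)q(b)}}{q(a,b)}\in(0,\infty],\qquad \kappa(C):=\sup_{a,b}k(a,b). \tag{2.1}$$

We have $\kappa\ge1$. The metric is invariant under $C\mapsto DCD$ for positive diagonal $D$, and it cannot increase on passing to a principal submatrix.

When the diagonal of $C$ has zeros, $g$ need not be coercive, so we also use a global notion. A *spurious valley* is a connected component of a set $\{g<c\}$ that contains neither $z$ nor $-z$. Every strict spurious local minimum lies in a spurious valley.

**Theorem 2.1.** *Let $C\neq 0$ be symmetric and nonnegative.*

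1. *No instance $\mathcal{MC}(C,z)$, $z\in\mathbb R^n$, has a spurious valley if and only if $\kappa(C)\le3$.*
2. *Suppose that $C$ has a positive diagonal. No instance $\mathcal{MC}(C,z)$ has a spurious local minimum if and only if $\kappa(C)\le3$. No instance has an SSCP if and only if $\kappa(C)<3$. If $\kappa(C)>3$, every $z$ in some nonempty open set admits a spurious local minimum with a positive definite Hessian.*
3. *Suppose that the graph of $C$ is connected and not bipartite, and that $z$ has no zero entry. Then $\mathcal{MC}(C,z)$ has no spurious local minimum if $\kappa(C)\le3$, and no SSCP if $\kappa(C)<3$.*

Parts 2 and 3 need a hypothesis on zeros. For $C=J-I$ and $z=(1,1,0)$, the point $(0,0,2)$ is a non-strict spurious local minimum, although $\kappa(C)=1$.

### 2.1 Basic properties of the metric

We first relate $\kappa$ to the principle proposed in [1]. Normalize $z$ so that $W_{ij}:=C_{ij}z_i^2z_j^2$ has total mass one. Call a partition $[n]=P\cup N$ *balanced* if $W$ has the same positive mass on $P\times P$ and $N\times N$. Deleting the weights between $P$ and $N$ gives a degenerate instance, since the sign of $z$ on $N$ becomes undetermined. The *cost* of the partition is the $\ell_1$-norm of the deleted entries of $W$.

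**Theorem 2.2.** *Suppose that $\kappa>1$. The supremum in (2.1) may be restricted to pairs with disjoint supports and $q(a)=q(b)$. Consequently, $1/(1+\kappa)$ is the infimum of the cost over all ground truths and balanced partitions.*

*Proof.* Suppose that $k:=k(a,b)>1$, and let $f=a-tb$. The quantity $q(f^+)-q(f^-)$ is positive at $t=0$ and negative for large $t$. Choose $t>0$ where it vanishes. The AM–GM inequality gives

$$\frac{q(a-tb)}{q(a+tb)}\ge\frac{k-1}{k+1}>0,$$

where the last fraction is $1$ if $k=\infty$. Since $|f|\le a+tb$, the same lower bound holds for $q(f)/q(|f|)$. This ratio equals $(k'-1)/(k'+1)$ with $k'=k(f^+,f^-)$. Hence $k'\ge k$.

Finally, a balanced partition has cost $1/(1+k(z^2\mathbf 1_P,z^2\mathbf 1_N))$. ∎

Thus an inverse distance to degeneracy gives an exact criterion once it is measured on $W$ and restricted to balanced partitions. The criterion is that every such partition costs at least $1/4$.

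**Lemma 2.1.** *Suppose that $C$ has no zero row and $\kappa<\infty$. Then its zero entries form a union of blocks $I\times I$ over pairwise disjoint sets $I$, and its graph is connected.*

*Proof.* Suppose that $C_{ij}=C_{ik}=0<C_{jk}$, and choose $l$ with $C_{il}>0$. For $a=e_i+te_l$ and $b=e_j+e_k$, we have $q(a)\ge2tC_{il}$, $q(b)>0$ and $q(a,b)=O(t)$. Letting $t\to0$ contradicts $\kappa<\infty$.

The symmetric relation $C_{ij}=0$ is therefore transitive, which gives the block structure. Two nonadjacent vertices then have the same nonempty set of neighbors. ∎

## 3 Connections to existing results

### 3.1 The RIP condition

For problem (1.1), the RIP with constant $\delta$ means $\max C_{ij}/\min C_{ij}\le(1+\delta)/(1-\delta)$. Taking probability vectors in (2.1) gives

$$\kappa(C)\le\frac{1+\delta}{1-\delta}.$$

Theorem 2.1 therefore recovers the bound $\delta<1/2$ for this problem.

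There is no reverse comparison. If $C$ has exactly one positive eigenvalue, every $2\times2$ Gram matrix of nonnegative vectors under $q$ has nonpositive determinant, so $\kappa(C)=1$. An example is $C_{ij}=\epsilon+|i-j|$, whose RIP constant tends to $1$ as $\epsilon\to0$.

### 3.2 Matrix completion

**Corollary 3.1.** *Let $C$ be a symmetric $0/1$ matrix with no zero row. There is no spurious valley for any ground truth if and only if the unobserved entries form a union of blocks $I\times I$ over pairwise disjoint sets $I$.*

*Proof.* Necessity follows from Theorem 2.1 and Lemma 2.1. Conversely, $C=J-\sum_I\mathbf 1_I\mathbf 1_I^T$ has exactly one positive eigenvalue, so $\kappa=1$. ∎

The conjecture in [1, Section 4.2] asserts, in particular, that for fixed weights every ground truth sufficiently close to a degenerate one has spurious local minima. Take $n=3$ and

$$C=\tfrac16(J-I),\qquad z=\left(\tfrac{1-t}2,\tfrac{1-t}2,t\right).$$

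This instance is degenerate at $t=0$. By Theorem 2.1(3), it has no SSCP for any $t\in(0,1)$. Hence the conjecture is false.

### 3.3 Computing the metric

Unless P = NP, no exact metric for the symmetric problem can be evaluated efficiently.

**Corollary 3.2.** *Given a symmetric matrix $C$ with positive rational entries, it is coNP-hard to decide whether all instances $\mathcal{MC}(C,z)$ are free of spurious local minima.*

*Proof.* Let $A$ be the adjacency matrix of a graph with clique number $\omega$, and let $\ell\ge1$ be an integer. Set $C=J+(A\oplus s)$, where $1+s=9/(2-1/\ell)$.

For probability vectors, $q(a,b)\ge1$ and $q(b)\le1+s$. By the Motzkin–Straus theorem [21], the maximum of $q(a)$ over probability vectors avoiding the last index is $2-1/\omega$. One of any two disjointly supported vectors avoids that index. Theorem 2.2 thus gives $\kappa^2\le(1+s)(2-1/\omega)$, and taking $b$ to be the last basis vector gives equality. Hence $\kappa\le3$ if and only if $\omega\le\ell$. ∎

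## 4 Theoretical results for general instances

We now prove Theorem 2.1. Changing the signs of coordinates, we may assume that $z\ge0$.

### 4.1 Small complexity case

The main step is to rescale the positive and negative parts of a critical point separately. To handle valleys as well, we work with $g_\lambda(u):=g(u)+2\lambda\|u\|^2$ for $\lambda\ge0$.

**Lemma 4.1.** *Suppose that $C$ has no zero row, $\kappa\le3$ and $z>0$. Let $u$ be a second-order critical point of $g_\lambda$ with entries of both signs. Then $\kappa=3$, $\lambda=0$, and $u$ is not a local minimum.*

*Proof.* Put $x=u^+$, $y=u^-$ and

$$\mu=q(x^2,y^2),\quad \nu=q(xz,yz),\quad S_1=q(x^2)+\mu,\quad S_2=q(y^2)+\mu.$$

Up to an additive constant, $g_\lambda(sx-ty)$ equals

$$\phi(s,t)=(S_1-\mu)s^4+2\mu s^2t^2+(S_2-\mu)t^4-2A_1s^2+4\nu st-2A_2t^2,$$

where $A_1=q(xz)-\lambda\|x\|^2$ and $A_2=q(yz)-\lambda\|y\|^2$. Stationarity at $(1,1)$ gives $A_i=S_i+\nu$.

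Suppose that $S_1=0$. Then no vertex of $\operatorname{supp}x$ has a neighbor in $\operatorname{supp}u$. Hence $q(xz)=\nu=0$, which forces $\lambda=0$. Take $i\in\operatorname{supp}x$ and a neighbor $j$. By (1.2), the curvature along $Te_i+e_j$ is at most $4[(Cu^2)_j-2TC_{ij}z_iz_j]$, which is negative for large $T$. Thus $S_1>0$, and likewise $S_2>0$.

Apply the definition of $\kappa$ to the pairs $(x^2,y^2)$ and $(xz,yz)$:

$$(S_1-\mu)(S_2-\mu)\le9\mu^2,\qquad (S_1+\nu)(S_2+\nu)\le q(xz)q(yz)\le\kappa^2\nu^2\le9\nu^2.$$

Let $\theta=1/S_1+1/S_2$. Dividing by $S_1S_2$ and using $4/(S_1S_2)\le\theta^2$ gives

$$1-\mu\theta\le2(\mu\theta)^2,\qquad 1+\nu\theta\le2(\nu\theta)^2.$$

Therefore $\mu\theta\ge1/2$ and $\nu\theta\ge1$. Equality in the second bound requires $\kappa=3$, $\lambda=0$ and $S_1=S_2$.

On the other hand,

$$\tfrac14\nabla^2\phi(1,1)=2\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix}-(2\mu+\nu)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\succeq0.$$

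Testing with $(1/S_1,-1/S_2)$ gives $(2\mu+\nu)\theta\le2$. Both bounds are thus equalities, so $\kappa=3$, $\lambda=0$ and $S_1=S_2=4\mu=2\nu$. In this case

$$\phi(p+d,p-d)=8\mu\left[(p^2+2d^2-1)^2-1-3d^4\right].$$

Along the curve $p=\sqrt{1-2d^2}$, this is smaller than $\phi(1,1)$ for all small $d\ne0$. ∎

The next lemma is essentially known [11].

**Lemma 4.2.** *Suppose that the graph is connected and $z>0$. Every critical point $u\ge0$ of $g_\lambda$ is joined to $z$ by a path along which $g$ is nonincreasing. If $\lambda=0$, the graph is not bipartite and $u$ is second-order critical, then $u=z$.*

*Proof.* If $u_i=0$, stationarity forces $u$ to vanish at every neighbor of $i$. Hence $u=0$ or $u>0$. If $u=0$, use $g(tz)=(1-t^2)^2q(z^2)$, which also exhibits negative curvature at $0$.

If $u>0$, put $p_{ij}=u_iu_j/(z_iz_j)$. Then

$$g\big(z(u/z)^t\big)=\sum C_{ij}z_i^2z_j^2(p_{ij}^t-1)^2$$

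is nondecreasing on $[0,1]$. Its derivative at $1$ is positive unless $p_{ij}=1$ on every edge. In that case $\log(u/z)$ takes opposite values at the ends of each edge, so it vanishes if the graph is not bipartite. ∎

*Proof of sufficiency in Theorem 2.1.* Part 3 follows from the two lemmas and the symmetry $u\mapsto-u$.

For part 2, if $z_i=0$, stationarity gives $u_i(Cu^2)_i=0$ and hence $u_i=0$. On $\operatorname{supp}z$, the graph has loops and is connected by Lemma 2.1. Part 3 applies there.

For part 1, shrinking the coordinates outside $\operatorname{supp}z$ to zero does not increase $g$. Afterwards, coordinates of $\operatorname{supp}z$ with no neighbor in $\operatorname{supp}z$ can be moved freely. We may thus assume that $z>0$ and that $C$ has no zero row. The graph is then connected.

Let $\mathcal V$ be a component of $\{g<c\}$. Choose $u^0\in\mathcal V$ and $\lambda>0$ with $g_\lambda(u^0)<c$. The function $g_\lambda$ is coercive and at least $c$ on the boundary of $\mathcal V$, so it has a local minimum in $\mathcal V$. By Lemma 4.1, this point does not have entries of both signs. Lemma 4.2 joins it to $z$ or $-z$ inside $\mathcal V$. ∎

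### 4.2 Large complexity case

A pair with $k(a,b)>3$ only controls the objective on a plane. We show that a *maximizing* pair controls every direction, because its own second-order optimality condition supplies the missing curvature.

**Lemma 4.3.** *Suppose that $3\le\kappa<\infty$ and that the supremum in (2.1) is attained. There is a maximizing pair with disjoint supports and $q(a)=q(b)$ whose joint support $S$ induces a connected graph. With*

$$\tau=\frac{\kappa-1}{\kappa+1},\qquad z=\sqrt a+\sqrt b,\qquad u=\sqrt\tau\,(\sqrt a-\sqrt b),$$

*the point $u$ is an SSCP of $\mathcal{MC}(C,z)$. If $\kappa>3$ and the graph on $S$ is not bipartite, the Hessian is positive definite on $\mathbb R^S$.*

*Proof.* Normalize a maximizing pair so that $q(a)=q(b)=\kappa$ and $q(a,b)=1$. Remove from both supports every index with $(C(a+b))_i=0$. This changes none of the three values. Let $P,N$ be the resulting supports and $d=C(a+b)$. Then $d>0$ on $S=P\cup N$, and the graph on $S$ is connected by Lemma 2.1.

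*Step I: first-order conditions.* The function $\Psi(a',b')=\kappa^2q(a',b')^2-q(a')q(b')$ is nonnegative on nonnegative pairs and vanishes at $(a,b)$. Differentiation gives

$$Ca=\kappa\,Cb\ \text{ on }P,\qquad Cb=\kappa\,Ca\ \text{ on }N. \tag{4.1}$$

Since $d>0$ on $S$, the sets $P,N$ are disjoint. With $\sigma=\mathbf 1_P-\mathbf 1_N$, equation (4.1) reads $C(a-b)=\tau\sigma d$ on $S$. By (1.2), $u$ is stationary.

*Step II: second-order conditions.* Let $\alpha$ and $\beta$ be supported on $P$ and $N$, with $d^T\alpha=d^T\beta=0$. By (4.1), both are $q$-orthogonal to $a$ and $b$. The coefficient of $t^2$ in $\Psi(a+t\alpha,b+t\beta)$ is nonnegative, so $q(\alpha)+q(\beta)\le2\kappa q(\alpha,\beta)$. For $w=\alpha+\beta$, this is

$$q(\sigma w)\le\tau q(w). \tag{4.2}$$

*Step III: the Hessian.* For $v\in\mathbb R^S$, put $y=\sigma zv$ and $D(y)=\sum_{i\in S}d_iy_i^2/z_i^2$. By (1.2),

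$$\tfrac14\nabla^2g(u)[v,v]=H(y):=\tau D(y)+2\tau q(y)-q(\sigma y).$$

Write $y=s(a+b)+t(a-b)+w$, with $w$ as in Step II. The three summands are orthogonal for each of the three forms in $H$. Hence

$$H(y)=2(\kappa+1)\left[2\tau s^2+(2\tau-1)(\tau+1)t^2\right]+H(w).$$

By (4.2),

$$H(w)\ge\tau\big(D(w)+q(w)\big)=\frac\tau2\sum_{i,j\in S}C_{ij}z_i^2z_j^2\left(\frac{w_i}{z_i^2}+\frac{w_j}{z_j^2}\right)^2.$$

Since $\tau\ge1/2$, the form $H$ is positive semidefinite. It is positive definite if $\tau>1/2$ and the graph on $S$ is not bipartite. The coordinates outside $S$ contribute a separate diagonal block with entries $4\tau d_i\ge0$. ∎

*Proof of necessity in Theorem 2.1(2).* If all entries of $C$ are positive, the supremum is attained by compactness. Lemma 4.3 gives an SSCP when $\kappa\ge3$, and its full Hessian is positive definite when $\kappa>3$.

Otherwise $C_{ij}=0$ for some $i\ne j$, and we use the construction of [8]. Extend $\{i,j\}$ to a maximal set $S$ of pairwise nonadjacent vertices. Take $z=\mathbf 1_S$ and $u=z-2e_i$. Then $g(u)=0$, and the Hessian is diagonal with entries at least $4(C\mathbf 1_S)_l>0$.

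In both cases, the implicit function theorem preserves a spurious minimum with positive definite Hessian under small changes of $z$. ∎

For part 1, the supremum need not be attained. The additional argument is in Appendix A.

## 5 Analysis for the asymmetric case

Let $C\in\mathbb R^{m\times n}$ have positive entries, and let $M^*$ have rank $r^*\ge1$. For $r\ge r^*$, consider

$$\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r}}h(U,V):=\|UV^T-M^*\|_C^2.$$

A solution is spurious if $UV^T\ne M^*$. In this section and Appendix B, the metric is

$$\kappa:=\max_{i,j,k,l}\sqrt{\frac{C_{ik}C_{jl}}{C_{il}C_{jk}}},$$

which is computable in polynomial time. Rescaling the rows and columns of $C$ preserves $\kappa$ and amounts to a change of variables in $U,V,M^*$.

### 5.1 Arbitrary rank

**Theorem 5.1.**

1. *If $\kappa>3$, then for every $1\le r<\min\{m,n\}$, some ground truth of rank $r$ has a spurious local minimum at search rank $r$.*
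2. *If $\kappa\le3$, and either $r^*=1$ or $r=\min\{m,n\}-1$, there is no spurious local minimum.*
3. *If $r>(\kappa+\sqrt\kappa)^2r^*$, there is no SSCP.*

The proof is in Appendix B.1. In particular, the rank-one problem is free of spurious local minima for every ground truth exactly when

$$C_{ik}C_{jl}\le9\,C_{il}C_{jk}\qquad\text{for all }i,j,k,l.$$

For comparison, let $R$ be the smallest value of $\max C_{ij}/\min C_{ij}$ over all rescalings. The sharp RIP theorem [6, Theorem 2] excludes SSCPs when $R<1+2\sqrt{r/r^*}$. Normalizing the first row to ones, and then each row to have minimum one, shows that $R\le\kappa^2$.

This bound is nearly attained. Let the $n\times n$ matrix $C$ equal $K^2\ge1$ on and above the diagonal and $1$ below it. Then $\kappa=K$. The quantity $\prod_iC_{ii}/(C_{1n}\prod_{i<n}C_{i+1,i})=K^{2n-2}$ is invariant under rescaling, so $R\ge K^{2-2/n}$. For large $n$, the RIP bound thus asks for a search rank of order $K^4r^*$, while Theorem 5.1 asks for order $K^2r^*$.

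### 5.2 Success of random initialization

For $r=r^*=1$, *alternating minimization* draws $v\sim N(0,I_n)$ and then repeatedly minimizes $h$ exactly over $u$ and over $v$. Let $p(K)$ be the infimum of $\mathbb P(uv^T\to M^*)$ over all dimensions, all positive weights with $\kappa\le K$, and all rank-one ground truths.

**Theorem 5.2.** *There are absolute constants $c_1,c_2>0$ such that, for every $K\ge1$,*

$$\tfrac12\,\mathbb P\left(N(0,1)>\sqrt{2K\log(2K^2)}\right)\le p(K)\le c_1e^{-c_2K}.$$

*In particular, $p(K)=\exp(-K^{1+o(1)})$ as $K\to\infty$.*

The proof is in Appendix B.2. Thus the expected number of restarts is bounded in terms of $\kappa$ alone, even when spurious minima exist.

## 6 Conclusions

The metric $\kappa$ gives an exact threshold for rank-one generalized matrix completion. In the asymmetric problem, it also controls the sufficient search rank and the success of random initialization.

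Two limitations remain. First, the metric is uniform over ground truths, so it does not capture the benefit of incoherence under sparse sampling. Second, the asymmetric threshold is not determined for $2\le r=r^*\le\min\{m,n\}-2$. In that range, $\kappa\le3$ is necessary by Theorem 5.1, and $\kappa<\sqrt3$ is sufficient by the RIP bound.

## Appendix A. Remaining proofs in Section 4

### A.1 A two-by-two lemma

Let $\ell(X)=\|X-M^*\|_C^2$. Suppose that $M$ has rank $r$ and that $G=C\circ(M-M^*)$ satisfies $GM^T=0$ and $M^TG=0$. Along a smooth curve of rank-$r$ matrices through $M$ with velocity $Y$,

$$\ell=\ell(M)+t^2\left[\|Y\|_C^2+2\langle G,YM^\dagger Y\rangle\right]+O(t^3), \tag{A.1}$$

where $M^\dagger$ is the pseudoinverse. Indeed, in singular bases of $M$, nearby rank-$r$ matrices satisfy $X_{22}=X_{21}X_{11}^{-1}X_{12}$, and $G$ is supported on the $(2,2)$ block.

**Lemma A.1.** *Let $C$ be a nonnegative $2\times2$ matrix with $C_{11}C_{22}>9C_{12}C_{21}$. There are rank-one matrices $M,M^*$ and a level $c>\ell(M)$ such that no path of matrices of rank at most one joins them within $\{\ell<c\}$. If all entries of $C$ are positive, $M$ can be chosen so that (A.1) applies and its quadratic form is positive definite.*

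*Proof.* Let $e=(1,1)^T$ and $f=(1,-1)^T$. We rescale $C$ as specified below and take $M^*=ee^T$.

*Case I: $C_{12}C_{21}=0$.* Rescale so that $C_{11}=C_{22}=1$ and $C_{12}+C_{21}<1/4$. Take $M=ff^T$ and $c=1$. Matrices in $\{\ell<1\}$ have positive diagonal entries. If their rank is at most one, their $(1,2)$ entry cannot vanish. That entry has opposite signs in $M$ and $M^*$.

*Case II: $C_{12}C_{21}>0$.* Rescale so that the diagonal entries equal $k>3$ and the others equal $1$. Take $M=\frac{k-1}{k+1}ff^T$, so that $G=-\frac{2k}{k+1}ee^T$. For a tangent direction $Y=\alpha ff^T+\beta ef^T+\gamma fe^T$, the form in (A.1) is

$$2(k+1)\alpha^2+2k(\beta+\gamma)^2+2(\beta-\gamma)^2-\frac{16k}{k-1}\beta\gamma.$$

It is positive definite because $4\beta\gamma\le(\beta+\gamma)^2$ and $k>3$. Thus $M$ is a strict local minimum, and any $c$ slightly above $\ell(M)$ works. ∎

### A.2 Proof of necessity in Theorem 2.1(1)

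Suppose that no instance $\mathcal{MC}(C,z)$ has a spurious valley. This property passes to principal submatrices. Indeed, if $z$ is supported on $S$, then $g(u)\ge g(u\mathbf 1_S)$, so paths in a sublevel set project to paths in the corresponding sublevel set on $S$. We may also delete zero rows without changing $\kappa$.

*Step I.* We show that

$$C_{ij}=0\quad\Longrightarrow\quad C_{ik}C_{jl}\le9C_{il}C_{jk}\ \text{ for all }k,l. \tag{A.2}$$

This is trivial for $i=j$, so let $i\ne j$.

Suppose first that $C_{jj}>0$. If also $C_{ii}>0$, the ground truth $(1,1)$ on $\{i,j\}$ has the strict spurious minimum $(1,-1)$. Otherwise, choose a neighbor $k$ of $i$. On the indices $(i,k,j)$, take $z=(1/t,t,1)$ and $u=(1/t,t,-1)$, so that $g(u)=8C_{jk}t^2$. Neither $u_i$ nor $u_j$ can vanish on $\{g<\min(2C_{ik},C_{jj})\}$. Hence $u$ lies in a spurious valley for small $t$. We conclude that $C_{jj}=0$, and likewise $C_{ii}=0$.

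If the inequality in (A.2) fails, the four indices are therefore distinct. Apply Lemma A.1 to rows $i,j$ and columns $k,l$, and write $M=xy^T$ and $M^*=x^*y^{*T}$. On the indices $(i,j,k,l)$, take

$$z=(x^*/t,\,ty^*),\qquad u=(x/t,\,ty).$$

The function $g$ is everywhere at least twice the loss $\ell$ of the off-diagonal block, and $g(u)=2\ell(M)+O(t^4)$. For small $t$, this gives a spurious valley at level $2c$. This proves (A.2).

*Step II.* By (A.2), rows $i$ and $j$ have the same support whenever $C_{ij}=0$. If $I=\{i:C_{ij}=0\}$ is nonempty, $C$ therefore vanishes on $I\times I$ and is positive on $I\times I^c$. Split nonnegative vectors as $a=a'+a''$ and $b=b'+b''$ along $I$ and $I^c$. Multilinearity and (A.2) give

$$4q(a',a'')q(b',b'')\le36\,q(a',b'')q(b',a'')\le9\,q(a,b)^2. \tag{A.3}$$

Suppose that $\kappa>3$. Choose probability vectors $(a_t,b_t)\to(a,b)$ with $k(a_t,b_t)\to\kappa$.

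If $q(a,b)=0$, both supports lie in one such set $I$. Then $a_t''\to0$, so $q(a_t)=(2+o(1))q(a_t',a_t'')$, and similarly for $b_t$. Inequality (A.3) gives $\kappa\le3$, a contradiction.

Hence $q(a,b)>0$, and $\kappa$ is finite and attained. Take the pair from Lemma 4.3. If the graph on $S$ were bipartite, one side would lie in such a set $I$ and the other in $I^c$. Then $q(a)=2q(a',a'')$ and $q(b)=2q(b',b'')$, again contradicting (A.3). Lemma 4.3 thus gives a strict spurious local minimum on $S$, and hence a spurious valley. This contradiction proves $\kappa\le3$. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Theorem 5.1

**Part 1.** Move a submatrix with cross ratio greater than $9$ to the upper left corner, and let $M_1,M_1^*$ be given by Lemma A.1. Set

$$M=M_1\oplus TI_{r-1}\oplus0,\qquad M^*=M_1^*\oplus TI_{r-1}\oplus0.$$

The residual $G$ is supported on its upper left block $G_1$, so (A.1) applies. The tangent space at $M$ does not depend on $T$. The upper left block $Y_1$ of a tangent direction is tangent at $M_1$, and the form in (A.1) equals

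$$\|Y\|_C^2+2\langle G_1,Y_1M_1^\dagger Y_1\rangle+O(\|Y\|^2/T).$$

By Lemma A.1, it is positive definite for large $T$. Every factorization of $M$ is then a spurious local minimum.

**Reduction for parts 2 and 3.** Let $(U,V)$ be an SSCP, so that $G=C\circ(UV^T-M^*)\ne0$. Suppose that $Vx=0$ for a unit vector $x$. The second-order coefficient of $h$ along $(Tax^T,bx^T)$ is $\|Uxb^T\|_C^2+2Ta^TGb$, which can be made negative. Hence $V$ has rank $r$.

The minimizer of $h(\cdot,V')$ is therefore unique and smooth for $V'$ near $V$. It follows that $V$ is a second-order critical point of

$$F(V')=\sum_i\operatorname{dist}_i^2(m_i,\operatorname{col}V'),$$

where $m_i$ is row $i$ of $M^*$ and the distance uses $\|x\|_i^2=\sum_lC_{il}x_l^2$. If $(U,V)$ is a local minimum, so is $V$.

Let $\mathcal Z$ be the row space of $M^*$, let $\mathcal V=\operatorname{col}V$, and let $\mathcal I=\mathcal Z\cap\mathcal V$. Identify

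$$(\mathcal Z+\mathcal V)/\mathcal I=\mathcal Z/\mathcal I\oplus\mathcal V/\mathcal I=\mathbb R^d\oplus\mathbb R^{d'}.$$

Here $d\ge1$ and $d'/d\ge r/r^*$. Row $m_i$ becomes $(a_i,0)$, and we discard rows with $a_i=0$. Write the inverse Gram matrix of the $i$th quotient norm as

$$K_i=\begin{pmatrix}S_i&B_i\\B_i^T&Q_i\end{pmatrix}\succ0.$$

Comparisons between norms pass to subspaces and quotients. With $\rho_{ij}=\max_lC_{il}/C_{jl}$, we thus have

$$K_j\preceq\rho_{ij}K_i,\qquad\rho_{ij}\rho_{ji}\le\kappa^2. \tag{B.1}$$

For $X\in\mathbb R^{d\times d'}$, replace $\mathcal V$ by the preimage of $\ker(I\ \ X)$. The formula for the distance to a kernel gives

$$F(X)=\sum_ia_i^T\left(S_i+XB_i^T+B_iX^T+XQ_iX^T\right)^{-1}a_i. \tag{B.2}$$

**Part 2.** After transposing if necessary, either hypothesis gives $d=1$. Along $X=te_1^T$,

$$F(t)=\sum_i\frac{\omega_i}{(1+\beta_it)^2+\gamma_i^2t^2},\qquad \omega_i,\gamma_i>0.$$

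Let $P_i$ be the $2\times2$ matrix of the $i$th denominator. By (B.1), the two eigenvalues of $P_i^{-1}P_j$ have ratio at most $9$. Its trace is therefore at most $10/3$ times the square root of its determinant. Equivalently,

$$(\beta_i-\beta_j)^2+(\gamma_i-\gamma_j)^2\le\tfrac43\gamma_i\gamma_j. \tag{B.3}$$

The optimality conditions are $\sum\omega_i\beta_i=0$ and $\sum\omega_i(3\beta_i^2-\gamma_i^2)\ge0$.

For $\beta_i\neq0$, put $c_i=(3\beta_i^2-\gamma_i^2)/|\beta_i|$. If $\beta_i=s>0$ and $\beta_j=-s'<0$, then

$$c_i+c_j\le3(s+s')-\frac{2\gamma_i\gamma_j}{\sqrt{ss'}}\le3(s+s')-\frac{3(s+s')^2}{2\sqrt{ss'}}\le0.$$

Equality requires $s=s'$ and $\gamma_i=\gamma_j=\sqrt3s$.

The weights $\omega_i|\beta_i|$ have the same total for both signs. Averaging over pairs of opposite signs gives $\sum_{\beta_i\ne0}\omega_i|\beta_i|c_i\le0$. Terms with $\beta_i=0$ contribute negatively to $F''(0)$. Optimality therefore forces $|\beta_i|=s$ and $\gamma_i^2=3s^2$ for all $i$, with equal total weight for both signs. Then $F$ is a positive multiple of

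$$\frac{1+4s^2t^2}{1+4s^2t^2+16s^4t^4},$$

which has a strict maximum at $0$. So $(U,V)$ is not a local minimum.

**Part 3.** Put $y_i=S_i^{-1}a_i$, $w_i=B_i^Ty_i$ and $\epsilon_i=a_i^Ty_i>0$. Expanding (B.2) gives the second-order condition

$$\sum_iy_i^TXQ_iX^Ty_i\le\sum_i\left\|S_i^{-1/2}(Xw_i+B_iX^Ty_i)\right\|^2\quad\text{for all }X. \tag{B.4}$$

Since $Q_i\succ B_i^TS_i^{-1}B_i$, some $w_i$ is nonzero.

*Step I: normalization.* For $N$ in the convex hull of the matrices $S_i^{-1}$, define

$$N'=\sum_i(y_i^TN^{-1}y_i)Q_i,\qquad \mathcal T(N)=\frac{\sum_i(w_i^TN'^{-1}w_i)S_i^{-1}}{\sum_iw_i^TN'^{-1}w_i}.$$

The continuous map $\mathcal T$ preserves this convex hull, so it has a fixed point $N$ by Brouwer's theorem. Change coordinates by $N^{1/2}$ on $\mathbb R^d$ and by $N'^{-1/2}$ on $\mathbb R^{d'}$. This sends $y_i$ to $N^{-1/2}y_i$ and $w_i$ to $N'^{-1/2}w_i$, and it preserves (B.1) and (B.4). In the new coordinates, for some $\beta>0$,

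$$\sum_i\|y_i\|^2Q_i=I_{d'},\qquad\sum_i\|w_i\|^2S_i^{-1}=\beta I_d. \tag{B.5}$$

Average (B.4) over a standard Gaussian matrix $X$ and use the triangle inequality in $L^2$. We obtain

$$\sqrt{d'}\le\sqrt{\beta d}+\sqrt\gamma,\qquad\gamma:=\sum_i\|y_i\|^2\operatorname{tr}(B_i^TS_i^{-1}B_i). \tag{B.6}$$

*Step II: $\beta\le\kappa^2$.* Write $w_i=\|w_i\|\hat w_i$ with $\hat w_i$ a unit vector. Since $K_i\succ0$, we have $\|w_i\|^2\le\epsilon_i\,\hat w_i^TQ_i\hat w_i$. By (B.1), $S_i^{-1}\preceq\rho_{ij}S_j^{-1}$ and $Q_i\preceq\rho_{ji}Q_j$. Hence

$$\|w_i\|^2\,a_j^TS_i^{-1}a_j\le\kappa^2\epsilon_i\epsilon_j\,\hat w_i^TQ_j\hat w_i.$$

Multiply by $\|y_j\|^2/\epsilon_j$, sum over $i,j$, and use (B.5):

$$\beta\sum_j\frac{\|a_j\|^2\|y_j\|^2}{\epsilon_j}\le\kappa^2\sum_i\epsilon_i.$$

The claim follows from $\|a_j\|\|y_j\|\ge\epsilon_j$.

*Step III: $\gamma\le\kappa d$.* Let $\Pi_i$ be the orthogonal projector onto the range of $B_i^T$, and put $T_{ij}=\|y_j\|^2\operatorname{tr}(\Pi_iQ_j)$. Then $\gamma\le\operatorname{tr}T$, and $\sum_jT_{ij}=\operatorname{tr}\Pi_i\le d$. By (B.1), $T_{ii}T_{jj}\le\kappa^2T_{ij}T_{ji}$. Therefore

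$$T_{ii}T_{jj}\le\kappa\sqrt{T_{ii}T_{ij}\,T_{jj}T_{ji}}\le\tfrac\kappa2\left(T_{ii}T_{ij}+T_{jj}T_{ji}\right).$$

Summing over $i,j$ gives $(\operatorname{tr}T)^2\le\kappa d\operatorname{tr}T$, which proves the claim.

Now (B.6) gives $r/r^*\le d'/d\le(\kappa+\sqrt\kappa)^2$, contrary to the hypothesis. ∎

### B.2 Proof of Theorem 5.2

**Lower bound.** Write $M^*=u^*v^{*T}$. Sign changes preserve the initial distribution, so we may assume $u^*,v^*\ge0$. The update of $u$ is

$$u_i=u_i^*\,\frac{\sum_jC_{ij}v_j^*v_j}{\sum_jC_{ij}v_j^2},$$

and the update of $v$ is symmetric. Updated vectors vanish off the supports of $u^*,v^*$. On those supports, put $x=u/u^*$ and $y=v/v^*$.

*Step I: correct signs imply convergence.* Suppose that an updated $y$ is positive. Then each $1/x_i$ is an average of the $y_j$, with weights proportional to $C_{ij}v_j^{*2}y_j$. Each of these probability vectors dominates $\kappa^{-2}$ times any other. Hence

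$$\frac{\max x}{\min x}-1\le(1-\kappa^{-2})\left(\frac{\max y}{\min y}-1\right).$$

The same holds at every later update. Since $x_iy_j$ lies between $\min y/\max y$ and its reciprocal, $uv^T\to M^*$.

*Step II: probability of correct signs.* Let $v^0$ be the initial vector. For $i\in\operatorname{supp}u^*$, put $c_i=(C_{ij}v_j^*)_j$ and $\hat c_i=c_i/\|c_i\|$.

For any $i,l$, there is $\alpha>0$ with $\alpha c_i\le c_l\le\kappa^2\alpha c_i$. Expanding $\langle c_l-\alpha c_i,\kappa^2\alpha c_i-c_l\rangle\ge0$ gives

$$\langle\hat c_i,\hat c_l\rangle\ge\frac{2\kappa}{1+\kappa^2}\ge\frac1\kappa.$$

The point of least norm in the convex hull of the $\hat c_i$ thus has norm at least $\kappa^{-1/2}$. Its unit direction $\theta$ satisfies $\langle\hat c_i,\theta\rangle\ge\kappa^{-1/2}$ for all $i$.

After one update of each factor, $y_j$ has the sign of $\sum_i\pi_i^j\langle\hat c_i,v^0\rangle$. Here $\pi^j$ is the probability vector with

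$$\pi_i^j\propto u_i^{*2}\|c_i\|\cdot\frac{C_{ij}}{\sum_lC_{il}(v_l^0)^2}.$$

The last fraction varies with $i$ by a factor of at most $\kappa^2$. Thus $\pi^j\le\kappa^2\pi$, where the probability vector $\pi_i\propto u_i^{*2}\|c_i\|$ is deterministic.

Write $v^0=t\theta+\xi$, where $\xi\perp\theta$ is independent of $t\sim N(0,1)$. Put $\lambda=\sqrt{2\log(2\kappa^2)}$. By Markov's inequality, with probability at least $1/2$,

$$\sum_i\pi_ie^{-\lambda\langle\hat c_i,\xi\rangle}\le2e^{\lambda^2/2}.$$

On this event, Jensen's inequality gives $\sum_i\pi_i^j\langle\hat c_i,\xi\rangle\ge-\lambda$ for all $j$. If also $t>\lambda\sqrt\kappa$, then $y>0$. Step I proves the lower bound.

**Upper bound.** Fix $\delta=2^{-8}$ and $\eta=\frac\delta2(1+16/\delta)^{-2}$. Take the $n\times n$ instance $C=I+\frac\eta nJ$, $M^*=J$, for which $\kappa=1+n/\eta$. Write $\bar y$ for the mean of $y$ and $\rho(y)=\|y\|/\sqrt n$. Every update has the form

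$$x_i=\frac{y_i+\eta\bar y}{y_i^2+\eta\rho(y)^2}.$$

By Chernoff bounds, with probability $1-O(e^{-cn})$ the initial vector $y$ has the following properties:

- $1/2\le\rho(y)\le2$;
- at most $\delta n/4$ entries have magnitude below $\delta/8$;
- some entry lies in $[1,2]$ and another lies in $[-2,-1]$.

Assume this event. Choosing $x_i=0$ costs at most $2$ in row $i$. If $|y_i|\ge\delta/8$, choosing $x_i=1/y_i$ costs at most $\eta(1+16/\delta)^2=\delta/2$. Since the objective never increases, every pair of consecutive iterates satisfies

$$\frac1n\sum_i(x_iy_i-1)^2+\frac\eta{n^2}\sum_{i,j}(x_iy_j-1)^2\le\delta.$$

Consequently, $P:=\rho(x)\rho(y)$ obeys

$$\tfrac12\le1-\sqrt\delta\le P\le1+\sqrt{\delta/\eta}\le\frac1{8\sqrt\eta}.$$

Fix a coordinate and put $w=y_i/\rho(y)$ and $w'=x_i/\rho(x)$. Then

$$w'=\frac{w+\eta\zeta}{P(w^2+\eta)}\quad\text{for some }|\zeta|\le1.$$

If $2\eta\le|w|\le3/(2\sqrt\eta)$, then $w'$ has the sign of $w$, and

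$$2\eta\le\frac{4\sqrt\eta}{|w|+\eta/|w|}\le|w'|\le\frac{3|w|}{w^2+\eta}\le\frac3{2\sqrt\eta}.$$

The two distinguished coordinates start in this range, so they keep opposite signs forever. Hence $uv^T$ always has a negative entry and cannot converge to $J$. Taking $n=\lfloor\eta(K-1)\rfloor$ proves the bound for large $K$, and increasing $c_1$ covers the rest. ∎

## References

1. H. Zhang, B. Yalcin, J. Lavaei, S. Sojoudi. A new complexity metric for nonconvex rank-one generalized matrix completion. arXiv:2204.02364.
2. N. Srebro, T. Jaakkola. Weighted low-rank approximations. ICML (2003).
3. Q. Li, Z. Zhu, G. Tang. The non-convex geometry of low-rank matrix optimization. arXiv:1611.03060.
4. R. Y. Zhang, S. Sojoudi, J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. J. Mach. Learn. Res. 20 (2019).
5. R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790.
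6. A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
7. A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
8. B. Yalcin, H. Zhang, J. Lavaei, S. Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. arXiv:2110.10279.
9. I. Molybog, S. Sojoudi, J. Lavaei. Role of sparsity and structure in the optimization landscape of non-convex matrix sensing. Math. Program. (2022), 75–111.
10. R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. arXiv:1605.07272.
11. Y. Ma, A. Olshevsky, V. Saligrama, C. Szepesvári. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. arXiv:1904.11608.
12. D. Gamarnik, S. Misra. A note on alternating minimization algorithm for the matrix completion problem. IEEE Signal Process. Lett. 23 (2016).
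13. K. Lee, D. Stöger. Randomly initialized alternating least squares: fast convergence for matrix sensing. arXiv:2204.11516.
14. Y. Li, Y. Liang, A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. arXiv:1602.02262.
15. G. Birkhoff. Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85 (1957).
16. P. Brändén, J. Huh. Lorentzian polynomials. Ann. of Math. 192 (2020).
17. L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. J. Mach. Learn. Res. 20 (2019).
18. G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal. 10 (1973).
19. L. Gurvits. Classical complexity and quantum entanglement. J. Comput. Syst. Sci. 69 (2004).
20. A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J. Optim. 34 (2024).
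21. T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. 17 (1965).
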